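\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\algoname}[1]{\textnormal{\textsc{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Two, Three, or Four Hops:\\
Throughput and Latency of Energy-Oblivious Routing\\ in Shared Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial routing on a multiple access channel with $n$ stations, when a schedule fixed in advance switches on at most $k$ of them in each round.
Such $k$-energy-oblivious routing was known to be possible for injection rates below $\frac{k-1}{n-1}$, using long chains of relays, and impossible for rates above $\frac kn$.
We ask how many hops a packet needs to make.
We show that the maximum throughput is exactly $\frac kn$, for all $2\le k<n$, and that two hops suffice to keep queues bounded at this rate.
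Latency is more sensitive to the number of hops.
Fix $k$ and the burstiness, and let the injection rate be $\theta/n$ for a constant $0<\theta<k$.
With two hops, the optimal latency jumps from $\Theta(n)$ to $\Theta(n^2)$ as $\theta$ crosses $k-1$.
With three hops, it jumps from $\Theta(n)$ to $\Theta(n^{3/2})$ as $\theta$ crosses the harmonic mean of $k-1$ and $k$.
With four hops, it is $\Theta(n)$ for every $\theta<k$.
More generally, we find the order of the optimal latency for every real bound $h\ge2$ on the average number of hops, except at the threshold rates themselves.
The algorithms are deterministic and distributed, and use $\cO(\log n)$ control bits per message.
Those that optimize latency are designed for a given upper bound on~$\theta$.
This is necessary, in that no single algorithm with a constant bound on the hops of each packet has linear latency for all $\theta<k$.
\end{abstract}

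\section{Introduction}

A simple way to limit the power drawn by a network is to decide beforehand when each device sleeps.
The drawback is that a sender and a receiver are then seldom awake together, so packets have to travel through relays.
Each additional hop costs a transmission and makes a packet depend on one more station.

Chlebus et al.~\cite{CHJKK} formalized this setting for multiple access channels with adversarial packet injection.
They call an algorithm $k$-energy-oblivious when it follows a predetermined schedule that has at most $k$ of the $n$ stations on in a round.
They considered two extremes.
If a packet may make only one hop, the maximum throughput is $\frac{k(k-1)}{n(n-1)}$.
If hops are unrestricted, their algorithm \algoname{$k$-Cycle} has latency $\cO(n)$ for injection rates below $\frac{k-1}{n-1}$, with up to about $\frac{n}{k-1}$ hops per packet, and no algorithm is stable for rates above $\frac kn$.
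For $k=2$, the last two rates differ by a factor of almost~$2$.

We ask what each additional hop is worth.
The second hop already gives all of the throughput.
The third and fourth hops improve latency by polynomial factors, and they do so precisely in the range of rates left open in~\cite{CHJKK}.
Further hops do not improve the order of latency at any fixed rate in this range.

\paragraph{A summary of the results.}

We give a two-hop algorithm that is stable for injection rate exactly $\frac kn$, for all $2\le k<n$, with queues polynomial in~$n$.
This closes the gap between the two bounds above.

Next we fix $k$ and consider injection rates $\theta/n$, for constant $0<\theta<k$.
For a real number $h\ge 2$, let
\begin{equation}
\label{eqn:thresholds}
\theta_1(h)=\frac{2k(k-1)}{2k+2-\min\{h,4\}}\ ,
\qquad
\theta_2(h)=\frac{k(k-1)}{k+2-\min\{h,3\}}\ .
\end{equation}
These numbers satisfy $k-1\le\theta_1(h)\le\theta_2(h)\le k$.
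If packets may make $h$ hops on average and the burstiness is fixed, then the optimal latency is
\[
\Theta(n)\ \text{ for }\theta<\theta_1(h),\qquad
\Theta(n^{3/2})\ \text{ for }\theta_1(h)<\theta<\theta_2(h),\qquad
\Theta(n^2)\ \text{ for }\theta_2(h)<\theta<k .
\]
For an integer $h$, our algorithms keep every single packet within $h$ hops; these cases are listed in Table~\ref{tbl:results}.
The lower bounds hold even if routes are chosen centrally, with knowledge of all future injections.

The thresholds can be explained as follows.
A hub that is always on connects any two stations by two hops in linear time, but it occupies one of the $k$ places in every round.
To exceed rate $\frac{k-1}{n}$, a source has to send some fraction $\sigma$ of its packets while no hub is on, and a destination has to receive the same fraction in this way.
Here $\sigma=k-k(k-1)/\theta$.
Each such event costs one more hop, which makes $2+2\sigma$ hops on average.
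Once the latency is of order $n^{3/2}$, the two relays involved can meet each other and bypass the hub, which makes $2+\sigma$ hops.
Once it is of order $n^2$, they can be the same station.

Our algorithms use control bits, which \algoname{$k$-Cycle} does not.
The algorithms of optimal latency do not know the adversary, but each is designed for rates up to a given $\theta/n$.
We show that, with a constant bound on the hops of each packet, one algorithm cannot have linear latency for all $\theta<k$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c|c}
\hline
Topic & Sec. & Hops & Injection & Performance\\
\hline\hline
Max throughput & \ref{sec:throughput} & $2$ & $\rho=\frac kn$ & queues $\cO(kn^5+\beta)$\\
\hline
Optimal latency & \ref{sec:algorithms}, \ref{sec:lower} & $2$ & $0<\theta<k-1$ & $\Theta(n)$\\
 & & $2$ & $k-1<\theta<k$ & $\Theta(n^2)$\\
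\cline{3-5}
 & & $3$ & $0<\theta<\frac{2k(k-1)}{2k-1}$ & $\Theta(n)$\\
 & & $3$ & $\frac{2k(k-1)}{2k-1}<\theta<k$ & $\Theta(n^{3/2})$\\
\cline{3-5}
 & & $\ge4$ & $0<\theta<k$ & $\Theta(n)$\\
\hline
\end{tabular}
\caption{\label{tbl:results}
Results for $k$-energy-oblivious routing against adversaries of type $(\rho,\beta)$.
The first row holds for all $2\le k<n$ and gives no bound on latency.
In the other rows $\rho=\theta/n$, and $k$, $\theta$, $\beta$ are constants.}
\end{table}

\paragraph{Previous and related work.}

The closest work is~\cite{CHJKK}.
We quote its arXiv version, and have not had access to the full text of the 2025 journal article on this model listed with it.
Hradovich et al.~\cite{HKK} studied broadcasting with a cap on the number of active stations, where packets have no destinations and relays play no role.
Chlebus et al.~\cite{CKR} gave a broadcast algorithm of throughput~$1$ for channels without a cap, which we use in Section~\ref{sec:throughput}.

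Spreading traffic over intermediate nodes goes back to Valiant and Brebner~\cite{VB}.
Amir et al.~\cite{AWSWKA} determined the tradeoff between throughput and latency in oblivious reconfigurable networks, which also follow a fixed schedule.
Demand-aware routing in such networks is studied in~\cite{WASKSW}, and universal schedules in~\cite{BKMRWZ}.
Routing along the coordinates of a grid, mixing routes of different lengths, and counting the nodes reachable in few hops all appear in~\cite{AWSWKA}, and we use each of these ideas.
In those networks every node is active in every step.
In our model the activity can be divided unevenly among the stations, and the thresholds~\eqref{eqn:thresholds} come from this freedom.

There are static relatives of our question in extremal graph theory.
Erd\H os et al.~\cite{ERS} related the number of edges to diameter and maximum degree, and Faudree et al.~\cite{FGP} studied the sparsest graphs with many short disjoint paths between any two vertices.
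We round fractional routings by the method of Beck and Fiala~\cite{BF}, which was applied to routing by Karp et al.~\cite{KLRTVV}.

\section{Technical Preliminaries}

We use the model of~\cite{CHJKK}.
Stations are named $0,\ldots,n-1$ and operate in synchronous rounds $1,2,\ldots$.

\paragraph{Messages.}

Only stations that are switched on can transmit or listen.
A message is heard, by all the stations that are on, when it is the only one transmitted in its round.
It carries at most one packet and $\cO(\log n)$ control bits.
An algorithm is \emph{$k$-energy-oblivious} if the set of stations that are on in a round has at most $k$ elements and is the same in all executions.
We assume $2\le k<n$.

\paragraph{Packet injection.}

An adversary of \emph{type $(\rho,\beta)$}, where $\beta\ge1$, may inject up to $\rho\tau+\beta$ packets in any $\tau$ consecutive rounds.
It chooses for each packet a \emph{source}, which may be switched off, and a different station as the \emph{destination}.
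An algorithm is \emph{stable} if the total number of queued packets stays bounded.
Its \emph{latency} is the supremum of the times from injection to delivery.

\paragraph{Hops.}

A packet is delivered when it is heard while its destination is on.
A packet that is heard but not delivered may be adopted by one of the listeners, which becomes its \emph{relay}.
Each adoption and each delivery is a \emph{hop}.
At most one hop occurs in a round, and both stations involved are on in that round.

An algorithm has \emph{hop budget $h$} if, in every execution with infinitely many packets, the ratio of the number of hops made so far to the number of packets injected so far has upper limit at most~$h$.
In particular, this holds if no packet makes more than $h$ hops.

\paragraph{Constants.}

In Section~\ref{sec:throughput}, the constants in asymptotic notation are absolute.
In later sections $k$, $h$ and $\theta$ are fixed and $n$ is sufficiently large.
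Constants there, including the one in the bound on control bits, may depend on $k$, $h$ and $\theta$, but not on $n$.
No algorithm knows~$\beta$.

\section{Maximizing Throughput}
\label{sec:throughput}

At injection rate $\frac kn$, the adversary can keep one source and one destination occupied in all the rounds in which they are on.
The algorithm of this section, called \algoname{Convoy}, therefore sets no rounds aside for coordination.

An \emph{arc} is a set of $k-1$ stations whose names are consecutive modulo~$n$.
An execution is divided into \emph{periods}.
A period has one round for each pair $(I,x)$, where $I$ is an arc and $x\notin I$ is a station, in a fixed order.
The stations in $I\cup\{x\}$ are on in this round.
A period takes $n(n-k+1)$ rounds, and by rotational symmetry each station is on in $a=k(n-k+1)$ of them.
Any two stations are on together at least once in a period.

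\begin{lemma}
\label{lem:matching}
For any stations $s\ne t$, the rounds of a period with $s$ on and $t$ off can be matched bijectively to the rounds with $t$ on and $s$ off, so that for each matched pair some station is on in both rounds.
\end{lemma}

\begin{proof}
For each arc $I$ that avoids $s$ and $t$, match $(I,s)$ to $(I,t)$.
Any member of $I$ is on in both rounds.

There are as many arcs that contain $s$ but not $t$ as arcs that contain $t$ but not $s$.
Pair them up, and let $I$ and $I'$ be such a pair.
The complements of $I\cup\{t\}$ and $I'\cup\{s\}$ have the same size, so there is a bijection $x\mapsto x'$ between them that fixes their common elements.
Match $(I,x)$ to $(I',x')$.
Since $x\neq s$, either $x\in I'$ or $x'=x$, so station $x$ is on in both rounds.
These two cases cover all the rounds in question.
\end{proof}

For each ordered pair $(s,t)$, we fix such a matching, and a common station for each matched pair of rounds to serve as its relay.

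We use the broadcast algorithm \algoname{Move-Big-To-Front}~\cite{CKR}, which has the following properties on a channel with $N$ stations that are always on.
In each round one station holds a token, and all the stations can tell which one from the preceding feedback.
Only the holder transmits, and it does so whenever it has a packet, attaching one control bit.
Against an adversary of type $(1,b)$, there are $\cO(N^2+b)$ queued packets in every round.

\algoname{Convoy} simulates this algorithm on $N=n(n-1)$ virtual stations, one for each ordered pair $(s,t)$, spending one period on each virtual round.
Station $s$ groups the packets injected into it with destination $t$ into \emph{bundles} of $a$ packets.
At the end of the period in which a bundle is completed, it becomes a virtual packet of $(s,t)$.
A period in which $(s,t)$ holds the token proceeds as follows.
\begin{enumerate}
\item
If $(s,t)$ has a virtual packet, then $s$ transmits this bundle, one packet in each of its $a$ rounds, with the virtual control bit attached to every message.
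A packet transmitted while $t$ is off is adopted by the relay of that round.
If there is no virtual packet, these rounds are silent.
\item
In each round with $t$ on and $s$ off, the relay of that round delivers the packet it has adopted for $(s,t)$ in the matched round, in this period or an earlier one, if it holds such a packet.
\end{enumerate}

\begin{theorem}
\label{thm:throughput}
For all $2\le k<n$, algorithm \algoname{Convoy} is $k$-energy-oblivious and makes at most two hops per packet.
It has $\cO(kn^5+\beta)$ queued packets against an adversary of type $(\frac kn,\beta)$.
\end{theorem}

\begin{proof}
Suppose all the stations know the token holder $(s,t)$ when a period begins.
Then each round has at most one transmitter.
Every station is on together with $s$ in some round, so it learns the virtual feedback and hence the next holder.
By induction, the simulation is correct.

The adversary injects at most $a\tau+\beta$ packets in $\tau$ periods, and incomplete bundles always hold fewer than $Na$ packets.
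So at most $\tau+N+\beta/a$ bundles are completed in $\tau$ periods.
The virtual adversary is thus of type $(1,N+\beta/a)$, and $\cO(N^2+\beta/a)$ complete bundles are queued at any time.

Within the periods of $(s,t)$, the occurrences of two matched rounds alternate.
So a relay holds at most one packet for each matched pair, and the relays hold at most $Na$ packets together.
The total is $\cO(aN^2+\beta)=\cO(kn^5+\beta)$.
\end{proof}

No $k$-energy-oblivious algorithm is stable for a rate above $\frac kn$, see~\cite{CHJKK}, so this throughput is the maximum.
As with the maximum-throughput algorithms in~\cite{CHJKK,CKR}, an individual packet may wait forever.

\section{Routing with a Hop Budget}
\label{sec:algorithms}

We reduce the design of algorithms to that of static structures called templates, and then construct the templates.

\subsection{An algorithm driven by a template}

A \emph{meeting} is a set of at most $k$ stations.
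A \emph{template} of \emph{size} $P$ is a list of $P$ meetings together with a probability distribution on routes from $s$ to $t$, for each ordered pair $s\ne t$.
Repeated sets on the list count as different meetings.
A \emph{route} is a walk from $s$ to $t$ of at most four hops, with each hop assigned to a meeting that contains both its ends.
The hops need not respect the order of the list.

A template has \emph{width} $a\ge1$ if, for each pair $(s,t)$ and each meeting, the expected number of hops assigned to the meeting is at most $1/a$.
Its \emph{cost} is then $\frac{P}{na}$.
It has \emph{mean length} at most $h$ if, for each pair, the expected number of hops is at most~$h$.
The first hop of a route is assigned to a meeting that contains the source, so each station belongs to at least $a$ meetings.
This gives
\begin{equation}
\label{eqn:size}
n\le na\le kP\ .
\end{equation}

The next lemma is an instance of the rounding method of~\cite{BF,KLRTVV}.

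\begin{lemma}
\label{lem:rounding}
Let each of finitely many packets have a probability distribution on finitely many options, where an option occupies at most four slots.
Suppose that each slot is occupied at most $M$ times in expectation.
Then one can select an option for each packet so that each slot is occupied at most $M+8$ times, and the total occupancy of all the slots is at most its expectation.
\end{lemma}

\begin{proof}
Treat the probabilities as variables.
Call a variable \emph{floating} if it is neither $0$ nor $1$, and a slot \emph{crowded} if more than eight options with floating variables occupy it.
Suppose there are $f>0$ floating variables.
There are at most $4f/9$ crowded slots.
At most $f/2$ packets have a floating variable, because the variables of a packet sum up to~$1$.
So some nonzero change of the floating variables preserves the sum for each packet and the load of each crowded slot.
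Choose its sign so that the total occupancy does not grow, and move in this direction until one more variable reaches $0$ or $1$.
Repeat until no variable is floating.
The load of a slot is unchanged while the slot is crowded, and grows by at most $8$ afterwards.
\end{proof}

Algorithm \algoname{Timetable} is determined by a template and an integer $M\ge2$.
Let $B=\lfloor aM^2\rfloor$.
Station $0$ acts as a \emph{coordinator}, and a message may carry $M$ words of $\cO(\log n)$ bits.
An execution is divided into \emph{epochs} of equal length.
A packet is \emph{old} in an epoch if it was injected before the epoch began.
An epoch has three stages.

\paragraph{A Report stage.}

Each station other than the coordinator is on with the coordinator for $\lceil 4B/M\rceil$ rounds.
It reports the destinations of its $B$ earliest old packets not reported so far, or of all such packets if there are fewer.
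The coordinator treats its own packets in the same way.
It appends the reports to a first-in-first-out list, preserving the order within each station.
It then removes the first $B$ entries, or all of them if there are fewer.
These packets make the \emph{batch} of the epoch.

\paragraph{A Plan stage.}

A \emph{slot} is a pair of a meeting and a number in $\{1,\ldots,M+3\}$, called its \emph{pass}.
Consider the following random option for a packet in the batch.
Draw a route from the template and, independently, a uniform $p\in\{1,\ldots,M\}$.
The $i$th hop occupies the slot of its meeting in pass $p+i-1$.
Each slot is occupied at most $\frac{B}{aM}\le M$ times in expectation.

The coordinator selects options by Lemma~\ref{lem:rounding} and orders the hops within each slot.
If a hop is assigned to a meeting that contains the packet's destination, then this hop delivers the packet and its later hops are canceled.
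The coordinator is again on with each station for $\lceil 4B/M\rceil$ rounds, and sends one word for each of the at most $4B$ hops that involve this station.
The word gives the round, the station's role, and the packet's number in the batch.
For a first hop it also gives the packet's position in the queue of its source, which is at most~$B$.

\paragraph{A Transport stage.}

The slots are visited pass by pass.
The stations in the meeting of a slot are on for $M+8$ rounds and perform the hops of this slot, one per round.
The hops of a packet belong to consecutive passes, so the whole batch is delivered.

\begin{lemma}
\label{lem:timetable}
For each $\varepsilon>0$ there is $M=M(k,\varepsilon)$ with the following property.
Given a template of size $P$ polynomial in $n$, width $a$, and mean length at most $h$, algorithm \algoname{Timetable} is $k$-energy-oblivious and has hop budget $h$.
Its latency is $\cO(P+\beta P/a)$ against each adversary of type $(\rho,\beta)$ with $\rho\le\frac{a}{(1+\varepsilon)P}$.
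\end{lemma}

\begin{proof}
The on-off schedule depends only on the template and $M$.
By Lemma~\ref{lem:rounding}, a batch makes at most $h$ hops per packet on average.

By~\eqref{eqn:size}, the first two stages take at most $2n(4aM+1)\le10kPM$ rounds.
So an epoch takes
\[
E\le P\bigl((M+3)(M+8)+10kM\bigr)
\]
rounds.
Since $B\ge a(M^2-1)$, we can choose $M$ so that $E/B\le(1+\varepsilon)P/a$.
Then $\rho E\le B$.

An epoch delivers either all the outstanding old packets or $B$ of them, because a station that leaves an old packet unreported has just reported $B$ packets.
Consider an epoch $i$, and let $j\le i$ be the last epoch that left no old packet undelivered; the first epoch is such.
Epochs $j+1,\ldots,i$ deliver $(i-j)B$ packets.
The old packets available to them were injected in epochs $j,\ldots,i-1$, so there are at most $(i-j)B+\beta$ of those.
Hence at most $\beta$ old packets remain at the end of any epoch.

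Consider a packet that is not delivered in the first epoch in which it is old.
By the bound just shown, it is reported within $\lceil\beta/B\rceil$ further epochs.
At the end of the epoch of its report, the coordinator's list has at most $\beta$ entries, so the packet is delivered within $\lceil\beta/B\rceil$ more epochs.
Its delay is at most $(2+2\lceil\beta/B\rceil)E=\cO(P+\beta P/a)$.
\end{proof}

\subsection{Constructions of templates}

A template for $n'\ge n$ stations yields one for $n$ stations.
Let the real stations play the roles of the additional ones, and omit the hops that lead from a real station to itself.
The size and width are preserved, and no route gets longer.
We use this to round $n$ up, always computing the cost with the original~$n$.

\begin{lemma}
\label{lem:hub}
For $2\le h\le4$, $\varepsilon>0$ and all large $n$, there is a template of size $\cO(n)$, mean length at most $h$, and cost at most $1/\theta_1(h)+\varepsilon$, whose routes have at most $\lceil h\rceil$ hops.
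\end{lemma}

\begin{proof}
Since $\theta_1$ is continuous, we may assume $h<4$.
Let $x=(h-2)/2<1$.
For a large constant integer $J$, let $d=\lfloor xJ\rfloor$ and $c=J-d$.
We use one \emph{hub} and $m$ \emph{ordinary} stations, where $m$ is the least multiple of $k(k-1)$ with $m\ge n$.

For each $w\in\{k-1,k\}$, label the ordinary stations by $\{0,\ldots,w-1\}\times\Z_{m/w}$.
For $0\le j\le J$, the sets
\[
\{(i,\,y+ij):0\le i<w\},\qquad y\in\Z_{m/w},
\]
form a partition.
Two stations share a set in at most one of these $J+1$ partitions, since $(i-i')(j-j')\not\equiv0\pmod{m/w}$ for $i\ne i'$, $j\ne j'$ and large~$n$.
Take $c+1$ partitions with $w=k-1$ and add the hub to every set; these are the \emph{star meetings}.
Take $d+1$ partitions with $w=k$; their sets are the \emph{peer meetings}.
The size is
\[
P=\frac{(c+1)m}{k-1}+\frac{(d+1)m}{k}=\cO(n)\ .
\]

Consider a pair $(s,t)$.
For each ordinary $v\in\{s,t\}$, set aside one star meeting and one peer meeting of~$v$.
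If both $s$ and $t$ are ordinary, do this so that every meeting they share is set aside by both.
Station $v$ has $J$ \emph{legs} that connect it to the hub.
There is a \emph{short} leg for each of its $c$ remaining star meetings, which is one hop between $v$ and the hub in that meeting.
There is a \emph{long} leg for each of its $d$ remaining peer meetings.
It consists of a hop between $v$ and a fixed other member $u$ of that meeting, and an \emph{inner} hop between $u$ and the hub, assigned to a uniformly random star meeting of~$u$.
Different long legs of $v$ have different stations~$u$.

If $s$ or $t$ is the hub, a route is a uniformly random leg of the other station.
Otherwise, match the legs of $s$ to the legs of $t$, so that no two long legs are matched when $d\le c$.
A route follows a uniformly random leg of $s$ to the hub and then the matched leg to~$t$.
The mean length is at most $2+2d/J\le h$.
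If $h=2$ then $d=0$, and if $h\le3$ then $d\le c$, so every route has at most $\lceil h\rceil$ hops.

Apart from inner hops, a meeting is used by at most one leg, which contributes at most $1/J$ to its expected load.
A star meeting has $k-1$ ordinary members, and each of them is the station $u$ of at most one leg of $s$ and one leg of~$t$.
So inner hops contribute at most $\frac{2(k-1)}{J(c+1)}$.
The template has width $a=J/(1+\frac{2k}{c+1})$.
As $n\to\infty$ and then $J\to\infty$, we have $c\to\infty$ and the cost tends to
\[
\frac{1-x}{k-1}+\frac xk=\frac{2k+2-h}{2k(k-1)}=\frac1{\theta_1(h)}\ .\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:designs}
There are templates of cost $\frac1k+o(1)$ of each of the following kinds:
\begin{enumerate}
\item[\rm(a)] of size $\cO(n^2)$, with routes of at most two hops;
\item[\rm(b)] of size $\cO(n^{3/2})$ and width $\Theta(\sqrt n)$, with routes of at most three hops.
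\end{enumerate}
\end{lemma}

\begin{proof}
For a prime $q>k$, consider the $q(q-1)$ \emph{blocks} $\{y,y+r,\ldots,y+(k-1)r\}\subseteq\Z_q$, indexed by $y\in\Z_q$ and $r\ne0$.
Each point is in $R=k(q-1)$ blocks, and each pair of points is in $k(k-1)$ blocks.
We also use the fact that the least prime not smaller than $z$ is $(1+o(1))z$.

(a) Let $q$ be the least prime with $q\ge n$, and let the blocks be the meetings.
To route from $s$ to $t$, choose a uniformly random block containing~$s$.
If it contains $t$, hop directly.
Otherwise, hop to a uniformly random other member $z$, and then to $t$ in a uniformly random block that contains $z$ and $t$ but not~$s$.

The number $N_z$ of such blocks equals the number of blocks that contain $s$ and $z$ but not $t$, since all pairs lie in equally many blocks.
So the last choice is possible, and $z$ is the relay with probability $\frac{N_z}{R(k-1)}$.
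A block that contains $t$ but not $s$ has $k-1$ possible relays, so it is used with probability $1/R$.
The same is true of a block that contains~$s$.
The width is $R$, and the cost is $\frac{q}{kn}$.

(b) Let $q$ be the least prime with $q^2\ge n$.
Arrange the stations in a grid $\Z_q^2$, and place a copy of the blocks in every row and every column.
The size is $2q^2(q-1)$.

To route from $s=(x,y)$ to $t=(x',y')$, toss a fair coin to choose a horizontal or a vertical route.
If $y=y'$, a horizontal route is the route of part (a) in the common row.
Otherwise it is
\[
(x,y)\to(z,y)\to(z,y')\to(x',y')
\]
for a uniformly random $z\ne x$, with the last hop omitted if $z=x'$.
Each of these hops is assigned to a uniformly random block that contains both its ends.
Vertical routes are defined by exchanging the coordinates.

If $s$ and $t$ share a line, then this line is used only by the route of part (a), so its blocks have expected load at most $\frac1{2R}$.
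In any other line, the pairs of stations that can form a hop have a common point, and each such pair is used with probability $\frac1{2(q-1)}$.
We check this for rows, as columns are symmetric.
Row $y$ carries only the first hops of horizontal routes.
Row $y'$ carries their last hops, from $(z,y')$ to $t$ for $z\notin\{x,x'\}$, and, if $x\ne x'$, the middle hop from $(x,y')$ to $t$ of one vertical route.
Any other row carries at most one middle hop of a vertical route.

A block of such a line contains at most $k-1$ of these pairs, so its expected load is at most
\[
\frac{k-1}{2(q-1)\cdot k(k-1)}=\frac1{2R}\ .
\]
The width is $2R$, and the cost is $\frac{q^2}{kn}$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Fix $k\ge2$, a real $h\ge2$, and $0<\theta<k$.
For all large $n$, there is a $k$-energy-oblivious algorithm with hop budget $h$ whose latency, against each adversary of type $(\rho,\beta)$ with $\rho\le\theta/n$, is
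\[
\cO(\beta n)\ \text{ if }\theta<\theta_1(h),\qquad
\cO(n^{3/2}+\beta n)\ \text{ if }\theta<\theta_2(h),\qquad
\cO(n^2+\beta n)\ \text{ in all cases}.
\]
No packet makes more than $\min\{\lceil h\rceil,4\}$ hops.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:timetable}, it suffices to give a template of the respective size and lengths of routes, whose cost is at most a constant smaller than $1/\theta$.
The first bound follows from Lemma~\ref{lem:hub} applied to $\min\{h,4\}$, and the third from Lemma~\ref{lem:designs}(a).
The second follows from the first when $h=2$, and from Lemma~\ref{lem:designs}(b) when $h\ge3$.

Let $2<h<3$.
Templates can be combined by concatenating their lists and drawing a route from a component chosen with probability proportional to its width.
Then the sizes and widths add up, while the costs and mean lengths are averaged with these probabilities.
Combine the template of Lemma~\ref{lem:designs}(b) with copies of the two-hop template of Lemma~\ref{lem:hub}.
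Take the fewest copies for which the former is chosen with probability at most $h-2$.
The two widths are $\Theta(\sqrt n)$ and $\Theta(1)$, so there are $\cO(\sqrt n)$ copies and this probability tends to $h-2$.
The size is $\cO(n^{3/2})$, the mean length is at most $h$, and the cost is at most
\[
\frac{h-2}{k}+\frac{3-h}{k-1}+\varepsilon+o(1)=\frac1{\theta_2(h)}+\varepsilon+o(1)\ ,
\]
where $\varepsilon>0$ is arbitrarily small.
\end{proof}

\section{Impossibilities for Bounded Hops}
\label{sec:lower}

The arguments in this section use only that the on-off schedule is fixed and that a round allows one hop.
They do not depend on what the stations know or on the size of their messages.

For $s\ne t$, the \emph{stream from $s$ to $t$} of rate $\rho$ injects a packet with source $s$ and destination $t$ in each round $\lceil i/\rho\rceil$, for $i\ge1$.
An adversary of type $(\rho,1)$ can generate it.
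Suppose the latency against this adversary is at most $L$, and consider any $T>L$ consecutive rounds.
The packets injected in the first $T-L$ of these rounds make all their hops within the $T$ rounds.
Their number $f$ does not depend on $(s,t)$, and
\begin{equation}
\label{eqn:stream}
f\ge\rho(T-L)-1\ .
\end{equation}
Every station is the source of some stream, so every station is on in at least $f$ of the $T$ rounds.

\subsection{Lower bounds on latency}

\begin{theorem}
\label{thm:lower}
Fix $k\ge2$, a real $h\ge2$, and $0<\theta<k$.
Each $k$-energy-oblivious algorithm with hop budget $h$ has latency $\Omega(n)$ against the adversary of type $(\theta/n,1)$.
The latency is $\Omega(n^{3/2})$ if $\theta>\theta_1(h)$, and $\Omega(n^2)$ if $\theta>\theta_2(h)$.
\end{theorem}

\begin{proof}
Let the latency be $L<\infty$.
A packet for any destination may be injected in the first round, so $k(L+1)\ge n$.
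This gives the first bound.

Let $\sigma=k-k(k-1)/\theta$, so that
\begin{equation}
\label{eqn:sigma}
(1-\sigma)\theta=(k-1)(k-\theta)\ .
\end{equation}
Put $j=3$ for the second bound and $j=2$ for the third.
By~\eqref{eqn:thresholds}, the respective assumption on $\theta$ implies $\theta>k-1$ and
\begin{equation}
\label{eqn:budget}
h<2+(j-1)\sigma\ .
\end{equation}
Let $\eta>0$ be a small constant, and put $T=\lceil(L+n)/\eta\rceil$ and $D=T/n$.
We show that the inequality
\begin{equation}
\label{eqn:small}
D^{\,j-1}\le\eta^{\,j+1}n
\end{equation}
leads to a contradiction for large~$n$.
This yields $L=\Omega(n^{1+1/(j-1)})$, as required.
The constants in the terms $\cO(\eta)$ and $\cO(\eta D)$ below depend only on~$k$.

Partition the rounds into \emph{windows} of length $T$, and consider one window.
For each stream of rate $\theta/n$, we count only the $f$ packets injected in the first $T-L$ rounds of the window.
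By~\eqref{eqn:stream}, we have $f\ge(\theta-k\eta)D$.

Call a station \emph{heavy} if it is on in more than $D/\eta$ rounds of the window, and \emph{light} otherwise.
At most $k\eta n$ stations are heavy, so the set $V$ of light stations satisfies $|V|\ge(1-k\eta)n$.
Call a round \emph{heavy} if some heavy station is on in it.

First we bound how often light stations meet heavy ones.
Let $H$ be the number of heavy rounds.
Each light station is on in at least $f$ rounds, so $H+|V|f\le kT$.
For $v\in V$, let $g(v)$ be the number of heavy rounds in which $v$ is on.
At most $k-1$ light stations are on in a heavy round.
Using~\eqref{eqn:sigma}, we obtain
\begin{equation}
\label{eqn:heavy}
\frac1{|V|}\sum_{v\in V}g(v)\le(k-1)\Bigl(\frac{kT}{|V|}-f\Bigr)\le(1-\sigma)\theta D+\cO(\eta D)\ .
\end{equation}

Next we show that few short routes avoid heavy stations.
For different $s,t\in V$, call a counted packet of the stream from $s$ to $t$ \emph{local} if it makes at most $j$ hops and visits only light stations.
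Let $\ell(s,t)$ be the number of local packets.
Fix $s$ and one of the at most $D/\eta$ rounds in which it is on.
A light station meets at most $kD/\eta$ stations in the window.
So at most $k(1+kD/\eta)^{j-1}$ destinations can be reached by a local packet that makes its first hop in this round.
Different packets of one stream make their first hops in different rounds.
By~\eqref{eqn:small}, it follows that
\begin{equation}
\label{eqn:local}
\frac1{|V|-1}\sum_{t\in V\setminus\{s\}}\ell(s,t)
\le\frac{(D/\eta)\,k\,(1+kD/\eta)^{j-1}}{|V|-1}=\cO(\eta D)\ .
\end{equation}

Now consider a counted packet from $s\in V$ to $t\in V$ that is not local.
Let $X$ and $Y$ be the indicators that its first hop and its last hop, respectively, occur in a heavy round.
We claim that the number of its hops is at least
\[
j+1-\frac{j-1}{2}\,(X+Y)\ .
\]
This is clear if the packet makes more than $j$ hops.
Otherwise, it has a heavy relay.
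If it makes two hops, then $X=Y=1$ and the expression equals~$2$.
If it makes three hops, then $j=3$ and $X+Y\ge1$, so the expression is at most~$3$.
This proves the claim.

The values of $X$ in one stream sum up to at most $g(s)$, and those of $Y$ to at most $g(t)$.
So the number of hops that the stream from $s$ to $t$ makes in the window is at least
\[
(j+1)\bigl(f-\ell(s,t)\bigr)-\frac{j-1}{2}\bigl(g(s)+g(t)\bigr)\ .
\]
Average this over the ordered pairs of light stations, using~\eqref{eqn:heavy} and~\eqref{eqn:local}.
These pairs form a fraction $1-\cO(\eta)$ of all pairs.
Hence the number of hops in the window, averaged over all the $n(n-1)$ streams, is at least
\[
\theta D\bigl(j+1-(j-1)(1-\sigma)-\cO(\eta)\bigr)
=\theta D\bigl(2+(j-1)\sigma-\cO(\eta)\bigr)\ .
\]

This bound holds in every window, whichever stations are heavy in it.
A stream injects at most $W\theta D$ packets in the first $W$ windows.
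So for each $W$, some stream has made at least $2+(j-1)\sigma-\cO(\eta)$ hops per injected packet by the end of window~$W$.
One stream does so for infinitely many $W$.
For a sufficiently small $\eta$, this exceeds the hop budget, by~\eqref{eqn:budget}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} combine to give the following.

\begin{corollary}
Fix $k\ge2$, $h\ge2$, $\beta\ge1$ and $0<\theta<k$.
The optimal latency of $k$-energy-oblivious algorithms with hop budget $h$, against the adversary of type $(\theta/n,\beta)$, is $\Theta(n)$ for $\theta<\theta_1(h)$, is $\Theta(n^{3/2})$ for $\theta_1(h)<\theta<\theta_2(h)$, and is $\Theta(n^2)$ for $\theta>\theta_2(h)$.
\end{corollary}

\subsection{An impossibility for a single algorithm}

The four-hop algorithm of Theorem~\ref{thm:upper} switches its hub on less and less often as $\theta$ approaches~$k$.
We show that some dependence on $\theta$ cannot be avoided, even if the constant in the latency bound is allowed to depend on~$\theta$.

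\begin{theorem}
\label{thm:single}
Fix integers $k\ge2$ and $h\ge1$.
For each $n>k$, consider one $k$-energy-oblivious algorithm in which no packet makes more than $h$ hops.
Then there is a constant $\theta<k$ for which the latency against the adversary of type $(\theta/n,1)$ is not $\cO(n)$.
\end{theorem}

\begin{proof}
Suppose the latency is $\cO(n)$ for each $\theta<k$.
Let $C$ be an integer such that the latency for $\theta=1$ is less than $Cn$ for all large~$n$.
Partition the rounds into \emph{segments} of length $Cn$.
The \emph{graph} of a segment joins two stations if they are on together in some round of the segment.
A lone packet injected in the first round of a segment is delivered within it, so each such graph has diameter at most~$h$.

The \emph{activity} of a station in an interval is the number of its rounds in which the station is on.
For a segment $S$, let $e_F(S)$ be the total activity in $S$ of the stations whose activity in $S$ exceeds~$F$.
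We claim that for each $0<\delta<1$ there are positive integers $F$ and $W$ such that, for all large $n$, the average of $e_F$ over any $W$ consecutive segments is at most~$\delta n$.

Let $\gamma=\delta/(4C)$ and $T=WCn$, and apply~\eqref{eqn:stream} with $\theta=k-\gamma$.
For a sufficiently large constant $W$, every station has activity at least $(k-2\gamma)T/n$ in the $W$ segments.
The total activity is at most $kT$, so the surpluses over this amount sum up to at most $2\gamma T$.
Let $F=2kT/n=2kWC$.
If a station has activity above $F$ in one of the segments, then at least half of its activity in all $W$ of them is surplus.
Such stations have total activity at most $4\gamma T=\delta nW$, which proves the claim.

Let $\varepsilon_h=\frac12$.
For $i=h,\ldots,1$, take $F_i$ and $W_i$ from the claim for $\delta=\frac{\varepsilon_i}{4kh}$, and let $\varepsilon_{i-1}=\frac{\varepsilon_i}{2kF_i}$.
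By Markov's inequality, for each $i$ the bound $e_{F_i}(S)\le\frac{\varepsilon_in}{2k}$ fails for at most a fraction $\frac1{2h}$ of the first $W_1\cdots W_h$ segments.
So some segment $S$ satisfies all these $h$ bounds.

Let $U_i$ be the ball of radius $i$ around station $0$ in the graph of~$S$.
For large $n$, we have $|U_0|=1\le\varepsilon_0n$.
Each station of $U_i$ is on in some round in which a station of $U_{i-1}$ is on.
By induction,
\[
|U_i|\le k\bigl(F_i\,|U_{i-1}|+e_{F_i}(S)\bigr)\le\varepsilon_in\ .
\]
Thus $|U_h|\le n/2$, which contradicts the bound on the diameter.
\end{proof}

\section{Conclusion}

For a constant energy cap, we have determined the order of the optimal latency of energy-oblivious routing for every hop budget $h\ge2$ and every rate $\theta/n$ with $0<\theta<k$, apart from $\theta=\theta_1(h)$ and $\theta=\theta_2(h)$.
At these two values our algorithms have no rounds left for coordination, and the answer is open.
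So is the latency when $k$ grows with~$n$.

Two further questions concern the classes of algorithms.
We do not know whether the same thresholds can be attained by plain-packet algorithms, which use no control bits.
We also do not know whether a single algorithm can have linear latency for all $\theta<k$ when the number of hops may grow with~$n$.

\begin{thebibliography}{99}

\bibitem{AWSWKA}
D.~Amir, T.~Wilson, V.~Shrivastav, H.~Weatherspoon, R.~Kleinberg, and R.~Agarwal.
Optimal oblivious reconfigurable networks.
In \emph{Proc.\ STOC}, 2022. arXiv:2111.08780.

\bibitem{BKMRWZ}
S.~Baral, R.~Kleinberg, S.~Martin, H.~Rogers, T.~Wilson, and R.~Zhang.
Universal connection schedules for reconfigurable networking.
arXiv:2511.08556, 2025.

\bibitem{BF}
J.~Beck and T.~Fiala.
``Integer-making'' theorems.
\emph{Discrete Applied Mathematics}, 3, 1981.

\bibitem{CHJKK}
B.~S. Chlebus, E.~Hradovich, T.~Jurdzi\'nski, M.~Klonowski, and D.~R. Kowalski.
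Energy efficient adversarial routing in shared channels.
arXiv:1810.11441, 2018.
See also \emph{ACM Transactions on Parallel Computing}, 2025, doi:10.1145/3730986.

\bibitem{CKR}
B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki.
Maximum throughput of multiple access channels in adversarial environments.
\emph{Distributed Computing}, 22, 2009. arXiv:1801.00194.

\bibitem{ERS}
P.~Erd\H os, A.~R\'enyi, and V.~T. S\'os.
On a problem of graph theory.
\emph{Studia Scientiarum Mathematicarum Hungarica}, 1, 1966.

\bibitem{FGP}
R.~J. Faudree, R.~J. Gould, and J.~S. Powell.
Property $P_{d,m}$ and efficient design of reliable networks.
\emph{Networks}, 2012.

\bibitem{HKK}
E.~Hradovich, M.~Klonowski, and D.~R. Kowalski.
Contention resolution on a restrained channel.
arXiv:1808.02216.

\bibitem{KLRTVV}
R.~M. Karp, F.~T. Leighton, R.~L. Rivest, C.~D. Thompson, U.~V. Vazirani, and V.~V. Vazirani.
Global wire routing in two-dimensional arrays.
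\emph{Algorithmica}, 2, 1987.

\bibitem{VB}
L.~G. Valiant and G.~J. Brebner.
Universal schemes for parallel communication.
In \emph{Proc.\ STOC}, 1981.

\bibitem{WASKSW}
T.~Wilson, D.~Amir, N.~Saran, R.~Kleinberg, V.~Shrivastav, and H.~Weatherspoon.
Breaking the VLB barrier for oblivious reconfigurable networks.
arXiv:2308.14837, 2023.

\end{thebibliography}

\end{document}
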